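# A Plateau in the Optimal Learning Curve of Radial Classifiers for Smooth Models with Small Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is *radial* if it sees each training point only through its label and its distance to the query. Local radial regression (LRR) is such a method. It has the optimal asymptotic rate and was proposed with small samples in mind. We determine the sample sizes at which the radial restriction is harmless. The label probability is $S(f/\tau)$ on $\mathbb R^d$, $d\ge3$, where $\tau\le1$ is a known noise level and $S$ is an unknown symmetric analytic link with exponential tails. The score $f$ and the covariate density are $\beta$-Hölder with $\beta>2$, the gradient of $f$ is bounded away from zero near the decision boundary, and the density is bounded below around the queries. We find the minimax excess risk of radial classifiers, and of all classifiers, for every $\tau$ and every sample size $n$, up to logarithmic factors. The radial learning curve has a plateau: the risk has exact order $\tau^3$ for $\tau^{-4-2(d-2)/\beta}\le n\le\tau^{-(d+2)}$. If $n=\tau^{-a}$ and $\tau\to0$, radial classifiers are optimal up to logarithms when $a\ge2\beta+d-2$, and lose a power of $n$ otherwise. For $d\le9$, all results also hold with the known logistic link.

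**Keywords:** Nonparametric classification, Local radial regression, Minimax lower bound

## 1 Introduction

Many classifiers compare a query with the training covariates only by measuring distances. Nearest neighbor rules and isotropic kernel smoothers are the standard examples. Their bias can be corrected from the same information, by signed weights (Samworth, 2012) or by extrapolation to distance zero (Okuno and Shimodaira, 2020).

Cao, Okuno, Nakagawa and Shimodaira (2021) gave this idea a direct form. Their *local radial regression* (LRR) regresses the labels on the distances and reports the intercept. They proved that it attains the optimal pointwise squared error $n^{-2\beta/(2\beta+d)}$ for $\beta$-Hölder distributions, so its asymptotic exponent cannot be improved. Their motivation, however, was the finite sample: a regression on one variable should need fewer observations than a regression on $d$ variables. This raises the question of how well *any* rule based on distances can do before the asymptotic rate applies.

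We study the model $\mathbb P(Y=1\mid X=x)=S(f(x)/\tau)$ with $d\ge3$ and $\beta>2$. It has a smooth nondegenerate score $f$, a smooth density and a symmetric analytic link $S$; see (C-1)–(C-3) below. For the logistic link, $f/\tau$ is the logit. For each $\tau$, the model satisfies the smoothness and density conditions of Cao et al. Keeping track of $\tau$ shows what happens when $n$ is too small to resolve the layer of width $\tau$ in which the labels change.

Table 1 lists the precision $t$ with which the decision boundary can be located. The corresponding excess risk is $t^2/(\tau+t)$. The breakpoints are
$$n_1=\tau^{-4-2(d-2)/\beta}\ \le\ n_2=\tau^{-(d+2)}\ \le\ n_3=\tau^{-(2\beta+d-2)}.$$

**Table 1.** Optimal precision, up to logarithmic factors. Here $t_\circ=\max\{n^{-\beta/(\beta+d-1)},(\tau/n)^{\beta/(2\beta+d-1)}\}$.

| Sample size | Radial classifiers | All classifiers |
|---|---|---|
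| $n\le n_1$ | $n^{-\beta/(2\beta+d-2)}$ | $t_\circ$ |
| $n_1\le n\le n_2$ | $\tau^2$ (plateau) | $t_\circ$ |
| $n_2\le n\le n_3$ | $(n\tau^{d-2})^{-1/2}$ | $t_\circ$ |
| $n\ge n_3$ | $(\tau^2/n)^{\beta/(2\beta+d)}$ | $(\tau^2/n)^{\beta/(2\beta+d)}$ |

Within this model, our contributions are as follows.

- **(Lower bound)** No radial classifier, linear in the labels or not, improves on the middle column, even if it knows the covariate density. Increasing the sample size from $n_1$ to $n_2$, a factor of $\tau^{-(d-2)(1-2/\beta)}$, improves the radial minimax risk by at most a constant factor. For $d\ge10$, our proof of the two middle rows uses that the link is unknown.
- **(Methodology)** A classifier built from LRR and tuned with knowledge of $\tau$ attains the middle column. It does so up to a constant in the first two rows and up to logarithms in the others.
- **(Comparison)** We also prove the last column. Thus discarding directions is costly for small samples, and costs at most logarithms once $n\ge n_3$.

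**Organization of this paper.** Section 2 gives the setting and earlier work. Section 3 defines the classifier, explains the plateau and states the results. Section 4 concludes, and Appendix A contains the proofs.

## 2 Background

### 2.1 Problem Setting

Let $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$, $i\le n$, be i.i.d., with covariate density $\mu$ and label probability $\eta(x)=\mathbb P(Y=1\mid X=x)$. Put $V_i=2Y_i-1$ and $\lambda=2\eta-1$. The Bayes classifier is $g=\mathbb 1(\lambda\ge0)$. We use interior queries, lying in the unit ball $B_1$, and measure the excess risk
$$\mathcal E(\hat g)=\mathbb E\int_{B_1}|\lambda(x)|\,\mathbb 1(\hat g(x)\ne g(x))\,\mu(x)\,dx .$$

For a query $x$, let $r_i=|X_i-x|$. A classifier is **radial** if $\hat g(x)$ is a measurable function of $x$ and $(r_i,Y_i)_{i\le n}$.

### 2.2 Notation

The norm $|\cdot|$ is Euclidean, $B_r(x)$ is the closed ball, and $B_r=B_r(0)$. We write points as $y=(y_1,y')\in\mathbb R\times\mathbb R^{d-1}$. The Hölder norm $\|u\|_s$ on $\mathbb R^d$ bounds all derivatives of order less than $s$ and the Hölder constant of the highest ones. Let $q$ be the largest integer strictly below $\beta$, and let $\sigma(u)=1/(1+e^{-u})$. For a query $x$, put
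$$M_ru=\int_{\mathbb S^{d-1}}u(x+r\theta)\,d\theta,\qquad \tilde\lambda(r)=\frac{M_r(\lambda\mu)}{M_r\mu}=\mathbb E(V_i\mid r_i=r).$$
Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $\beta$ and the constant $L$ below. They never depend on $n$ or $\tau$.

### 2.3 Local Radial Regression

For an interval $I$ and a degree $m$, the LRR estimator of $\lambda(x)$ with squared loss and weight $\mathbb 1_I$ is
$$\hat\lambda_{I,m}(x)=\hat p(0),\qquad \hat p=\mathop{\arg\min}_{\deg p\le m}\sum_{i:\,r_i\in I}\{V_i-p(r_i)\}^2 .$$
We set it to zero if the minimizer is not unique. The theorem of Cao et al. uses even polynomials, while their experiments include a linear term. We allow all powers.

### 2.4 Known Convergence Rates

Audibert and Tsybakov (2007) obtained minimax rates for smooth $\eta$ under a margin condition. Samworth (2012) derived the asymptotic excess risk of weighted nearest neighbor rules when $\nabla\eta\ne0$ on the boundary. These results correspond to fixed $\tau$. At the other extreme, $n^{-\beta/(\beta+d-1)}$ is the classical rate for a sharp, smooth boundary (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1999).

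For linear scores, the joint dependence on sample size and noise level was studied by Kuchelmeister and van de Geer (2023) and Hsu and Mazumdar (2024). Theorem 2 below is a nonparametric counterpart of the three regimes found by Hsu and Mazumdar.

The closest lower bound known to us is that of Cattaneo, Titiunik and Yu (2025). In the plane, they show that distance-based estimators cannot beat the uniform rate $n^{-1/4}$ along general rectifiable boundaries. Their obstruction comes from irregular geometry. Ours occurs at interior queries, with a known $C^\infty$ density, a $C^\infty$ label probability and a flat decision boundary. Plateaus of minimax rates also occur in kernel regression with growing dimension (Lu et al., 2023), whereas here $d$ is fixed.

## 3 Optimal Radial Classification

### 3.1 A Classifier Based on LRR

The classifier $\hat g^{\rm LRR}$ predicts $1$ when the following statistic is nonnegative.

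- **Case $n\le n_2$.** Let $h=n^{-1/(2\beta+d-2)}$ and $I=[h/2,h]$. Use the plain average $\hat\lambda_{I,0}(x)$ if its absolute value exceeds $\sqrt h$. Otherwise use $\hat\lambda_{I,q}(x)$.
- **Case $n>n_2$.** Use $\hat\lambda_{[0,h],m}(x)$ with $h=c_0\min\{\tau,(\tau^2/n)^{1/(2\beta+d)}\}$ and $m=q(2\lceil\log_2n\rceil+1)$. The constant $c_0$ comes from Proposition 4.

Accepting a decisive local vote is in the spirit of Balsubramani et al. (2019).

### 3.2 Relation Between the Plateau and Radial Averaging

This subsection is informal. Take $d=3$ and a locally constant density. Let $Y=1$ when the first coordinate of $X$ exceeds a random threshold $\Theta\approx a+\tau Z+b\tau^2Z^2$, where $Z$ is logistic. The Bayes boundary is at the *median* $a$ of $\Theta$. A coordinate of a uniform point on $\mathbb S^2$ is uniform, so
$$\tilde\lambda(r)\approx\frac{x_1-\mathbb E\Theta}{r}\qquad(r\gg\tau).$$
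Large spheres therefore reveal only the *mean* of $\Theta$, which differs from the median by an unknown multiple of $\tau^2$.

To separate the two, a radial rule must use the roughly $n\tau^d$ observations within distance $O(\tau)$ of the query. The discrepancy changes their label probabilities by $O(\tau)$, so it is invisible until $n\tau^{d+2}\gtrsim1$. Misplacing the boundary by $\tau^2$ costs excess risk $\tau^3$.

In higher dimensions, large spheres reveal further moments of $\Theta$. The proof must hide these too, using one prior that works for a whole slab of queries.

### 3.3 Convergence Rate Analysis

Fix $d\ge3$, $\beta>2$ and $L\ge L_0(d,\beta)$, where $L_0$ is sufficiently large. For $\tau\in(0,1]$, let $\mathcal P_\tau$ consist of the distributions with $\eta=S(f/\tau)$ that satisfy the following conditions.

**(C-1)** $\|\mu\|_\beta\le L$, and $\mu\ge1/L$ on $B_2$.

**(C-2)** $\|\nabla f\|_{\beta-1}\le L$, and $|f|+|\nabla f|\ge2/L$ everywhere.

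**(C-3)** $S$ is a distribution function with $S(-u)=1-S(u)$ and $S'(0)\ge1/L$. Moreover, $|S^{(k)}(u)|\le k!\,L^ke^{-|u|/L}$ for all $k\ge1$ and $u\in\mathbb R$.

**Example 1.** The logistic and probit links satisfy (C-3), by Cauchy's estimates for $S'$ on the strip $|\operatorname{Im}z|\le1$.

Let $R_{\rm rad}(n,\tau)=\inf_{\hat g}\sup_{\mathcal P_\tau}\mathcal E(\hat g)$, where the infimum runs over radial classifiers. Define $R_{\rm all}(n,\tau)$ in the same way over all classifiers. Put $\psi(t)=t^2/(\tau+t)$ and
$$t_{\rm rad}=\max\Big\{\Big(\frac{\tau^2}n\Big)^{\frac\beta{2\beta+d}},\ n^{-\frac\beta{2\beta+d-2}},\ \min\big\{\tau^2,(n\tau^{d-2})^{-1/2}\big\}\Big\},$$
$$t_{\rm all}=\max\Big\{\Big(\frac{\tau^2}n\Big)^{\frac\beta{2\beta+d}},\ \Big(\frac\tau n\Big)^{\frac\beta{2\beta+d-1}},\ n^{-\frac\beta{\beta+d-1}}\Big\}.$$
These are the two columns of Table 1.

**Theorem 1.** For all $n\ge3$ and $\tau\in(0,1]$,
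$$c\,\psi(t_{\rm rad})\le R_{\rm rad}(n,\tau)\le\sup_{\mathcal P_\tau}\mathcal E(\hat g^{\rm LRR})\le C(\log n)^C\,\psi(t_{\rm rad}).$$
For $n\le n_2$, the logarithmic factor can be omitted. The lower bound holds for a single known density $\mu$. If $d\le9$, or if $n\notin(n_1,n_3)$, it holds with the further restriction $S=\sigma$.

**Theorem 2.** For all $n\ge3$ and $\tau\in(0,1]$,
$$c\,\psi(t_{\rm all})\le R_{\rm all}(n,\tau)\le C(\log n)^C\,\psi(t_{\rm all}).$$
The lower bound holds for a single known density and $S=\sigma$.

The proofs are in Appendices A.1 and A.2. Since $\psi(\tau^2)\asymp\tau^3$, Theorem 1 gives the plateau.

**Corollary 1.** $R_{\rm rad}(n,\tau)\asymp\tau^3$ for $n_1\le n\le n_2$.

For example, take $d=8$, $\beta=6$ and the logistic link. The radial risk stays at order $\tau^3$ from $n=\tau^{-6}$ to $n=\tau^{-10}$. Over the same range, the unrestricted risk falls from $\tau^{65/19}$ to $\tau^{113/19}$, up to logarithms.

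**Corollary 2.** Let $n=\lceil\tau^{-a}\rceil$ with $a>0$ fixed, and let $\tau\to0$. If $a\ge2\beta+d-2$, then $R_{\rm rad}/R_{\rm all}\le C(\log n)^C$. Otherwise this ratio grows at least as a positive power of $n$. The same holds with $S=\sigma$, for every $d\ge3$.

*Proof.* For $n\ge n_3$ we have $t_{\rm rad}=t_{\rm all}$. For $a<2\beta+d-2$, the term $n^{-\beta/(2\beta+d-2)}$ exceeds each term of $t_{\rm all}$ by a power of $n$. The lower bound for this term uses only $S=\sigma$ (Step 1 below). Finally, $\psi(Kt)\ge K\psi(t)$ for $K\ge1$. ∎

## 4 Conclusion

Under (C-1)–(C-3), a suitably tuned classifier based on LRR is minimax among radial rules at every sample size, up to logarithms. For $n$ polynomially smaller than $n_3$, a rule that uses directions can do polynomially better. These are worst-case statements for small $\tau$, and they do not conflict with the experiments of Cao et al.

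We have not treated adaptation to $\tau$ and $\beta$, or the exact logarithmic factors for $n>n_2$. The radial rate for a *known* logistic link with $d\ge10$ and $n_1<n<n_3$ also remains open.

## A Proofs

Propositions 1–4 are proved in Appendix A.3. We repeatedly use $\psi(Kt)\le K^2\psi(t)$ for $K\ge1$.

### A.1 Proof of Theorem 1

Steps 1 and 2 prove the lower bound, and Steps 3 and 4 prove the upper bound.

For the lower bounds, fix a density $\mu_0(y)=\nu_1(y_1)\nu(y')$ whose factors are nonnegative, smooth and compactly supported. We take $\nu_1=1$ on $[-7,7]$. We take $\nu$ to be a positive constant on $\{|y'|\le2\}$ and zero outside $\{|y'|\le3\}$.

We use the following form of the methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2).

**(T)** Consider a prior on distributions in $\mathcal P_\tau$ with density $\mu_0$, and a set $A\subset B_1$ with $\operatorname{vol}A\gtrsim t$. Suppose that for each $x\in A$:

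- $|f(x)|\gtrsim t$ almost surely, and each sign of $f(x)$ has probability $1/2$;
- the two laws of the data available at $x$, conditional on this sign, are within total variation distance $1/2$.

Then the minimax risk is $\gtrsim\psi(t)$. Indeed, every rule errs at $x$ with average probability at least $1/4$, and $|\lambda(x)|\gtrsim t/(\tau+t)$ by Proposition 1. Integrating over $A$ proves (T).

Write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for two laws of one observation. Their $n$-fold products are within total variation distance $\sqrt{nH^2}$. The pair $(r_i,Y_i)$ has density $r^{d-1}M_r(\mu_0\eta)$ on $\{Y=1\}$ and $r^{d-1}M_r(\mu_0(1-\eta))$ on $\{Y=0\}$. Below, $\kappa>0$ is a sufficiently small constant.

**Step 1: Local displacements of the boundary.** Let $h\le1$ and $t=\kappa h^\beta$. Choose a smooth $\phi$ with $\mathbb 1_{B_{1/4}}\le\phi\le\mathbb 1_{B_{1/2}}$. Let $\{z_j\}$ be a maximal $h$-separated subset of $B_{1/2}\cap\{y_1=0\}$, so it has $\gtrsim h^{1-d}$ points. With independent uniform signs $\epsilon_j$, take $S=\sigma$ and
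$$f(y)=y_1+t\sum_j\epsilon_j\,\phi\big((y-z_j)/h\big).$$
This satisfies (C-2). Let $A$ be the union of the sets $A_j=\{|x_1|\le t/2,\ |x'-z_j'|\le h/8\}$. Then $\operatorname{vol}A\gtrsim t$, and $f(x)=x_1+\epsilon_jt$ on $A_j$.

Fix $x\in A_j$ and all signs except $\epsilon_j$. The two resulting label probabilities satisfy
$$0\le\eta_+(y)-\eta_-(y)\le\Delta(y_1)\,\mathbb 1_{B_{h/2}(z_j)}(y),\qquad \Delta(s)=\sigma\Big(\frac{s+t}\tau\Big)-\sigma\Big(\frac{s-t}\tau\Big).\tag{1}$$
Here $\Delta\le t/\tau$ and $\int\Delta=2t$. Since $d\ge3$, the first coordinate of a uniform point of $\mathbb S^{d-1}$ has bounded density. Hence $M_r(\eta_+-\eta_-)\lesssim t/(\tau+r)$, and this integral vanishes for $r>h$.

For $4t\le r\le h$, we have $\pm f(x+r\theta)\ge0$ on the caps $\pm\theta_1\ge1/2$. So both labels have conditional probability $\gtrsim1$ given $r$. The same holds for $r<4t$ if $\tau\ge t$, since then $|f|\le6\tau$ on the sphere. In the remaining case, we bound the contribution of $\{r<4t\}$ by its probability. Therefore
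$$H^2\lesssim\int_0^h\frac{t^2r^{d-1}}{(\tau+r)^2}\,dr+t^d\,\mathbb 1(\tau<t)\lesssim\frac{t^2h^d}{(\tau+h)^2}.$$
Both $h=(\tau^2/n)^{1/(2\beta+d)}$ and $h=n^{-1/(2\beta+d-2)}$ give $nH^2\lesssim\kappa^2$. Averaging over the other signs does not increase total variation. Thus (T) gives the first two terms of $t_{\rm rad}$.

**Step 2: The plateau.** Now let $t=\kappa\min\{\tau^2,(n\tau^{d-2})^{-1/2}\}$. By Step 1 we may assume $n\le n_3$. We may also assume that $\tau$ is smaller than any fixed constant, since otherwise $n$ is bounded and Step 1 suffices.

*The family.* Let $J=\max\{2,\lceil(d-1)/4\rceil\}$, so that $4J+2>d$. Choose an even, smooth, compactly supported $\chi$ with $\chi(s)=s^2$ near zero and $|\chi'|\le1/4$. For $\xi=(\xi_0,\dots,\xi_{J-1})$ near zero, put
$$b_\xi(s)=(1+\xi_1)s+(1+\xi_0)\chi(s),\qquad f_{a,\xi}(y)=b_\xi^{-1}(y_1-a),$$
$$S_\xi(u)=\sigma(u)+\sum_{j=2}^{J-1}\xi_j\frac{d^{2j+1}}{du^{2j+1}}e^{-u^2}.$$
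For $\xi$ in a fixed small ball, $1/2\le b_\xi'\le3/2$ and $S_\xi'\ge\sigma'/2$. Then (C-2) holds, and (C-3) follows as in Example 1. If $d\le9$, then $J=2$ and $S_\xi=\sigma$.

Under the prior, $a$ is uniform on $\{\pm t\}$, and $\xi$ is independently uniform on $\{|\xi|\le\delta\}$. The constant $\delta$ is chosen below. Let $A=\{x\in B_1:|x_1|\le t/2\}$. On $A$, the score has the sign of $-a$ and absolute value at least $t/3$.

Fix $x\in A$ and reparametrize $a=x_1+\tau^2w$. The two values $a=\pm t$ give $|w|\le2t/\tau^2\le2\kappa$. Let $P_{w,\xi}$ be the law of $(r_i,Y_i)$, and let $\bar P_w=\mathbb E_\xi P_{w,\xi}^{\otimes n}$. By (T) and the triangle inequality, it suffices to show that $\mathrm{TV}(\bar P_w,\bar P_0)\le1/4$ for these two values of $w$.

*The even part of the label probability.* At $y_1=x_1+\tau u$, the label probability is $\Phi(u)=S_\xi(Q(u))$, where
$$Q(u)=\tau^{-1}b_\xi^{-1}\big(\tau(u-\tau w)\big)=(u-\tau w)\int_0^1(b_\xi^{-1})'\big(s\tau(u-\tau w)\big)\,ds .$$
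The last expression is smooth in $(w,\xi,\tau)$ near the origin, including at $\tau=0$. Its derivatives in these parameters grow at most polynomially in $u$, and $|Q(u)|\ge\frac23(|u|-1)$. Consequently, all parameter derivatives of $\Phi$ of any fixed positive order are $O(e^{-c|u|})$.

Define
$$e(u;w,\xi,\tau)=\frac{\Phi(u)+\Phi(-u)-1}{2\tau}.$$
At $\tau=0$ we have $Q(u)=u/(1+\xi_1)$, so the numerator vanishes by the symmetry of $S_\xi$. Write the numerator as the integral of its $\tau$-derivative. This shows that $e$ extends smoothly to $\tau=0$, and that $e$ and its parameter derivatives of any fixed order are $O(e^{-c|u|})$.

Since $b_\xi^{-1}(s)=s/(1+\xi_1)-(1+\xi_0)s^2/(1+\xi_1)^3+O(s^3)$, we get
$$e(u;0,\xi,0)=-\frac{(1+\xi_0)u^2}{(1+\xi_1)^3}\,S_\xi'\Big(\frac u{1+\xi_1}\Big).$$

*Matching moments.* For $0\le k<J$, let $\alpha_k(w,\xi,\tau)=\int u^{2k}e(u;w,\xi,\tau)\,du$. These are smooth functions, and
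$$\alpha_k(0,\xi,0)=-(1+\xi_0)(1+\xi_1)^{2k}\int z^{2k+2}S_\xi'(z)\,dz .$$
At the origin, $\partial\alpha_k/\partial\xi_j=0$ for $j>k$. For $j\ge2$ this follows from integration by parts. The diagonal entries are
$$-\int z^2\sigma'(z)\,dz,\qquad-2\int z^4\sigma'(z)\,dz,\qquad-(2j+2)!\sqrt\pi\quad(2\le j<J),$$
and all are nonzero.

The implicit function theorem now gives $\delta>0$ and a smooth map $\Gamma$, defined on a neighborhood of $\{|w|,|\xi|,|\tau|\le\delta\}$ and with values in the admissible ball, such that
$$\alpha\big(w,\Gamma(w,\xi,\tau),\tau\big)=\alpha(0,\xi,\tau),\qquad\Gamma(0,\xi,\tau)=\xi .$$
Neither $\delta$ nor $\Gamma$ depends on $x$ or $n$. Write $\xi^*=\Gamma(w,\xi,\tau)$.

The map $\xi\mapsto\xi^*$ is within $C|w|$ of the identity in $C^1$. For small $\kappa$ it is therefore injective, has Jacobian $1+O(|w|)$, and maps into the ball of radius $\delta+C|w|$. Hence the laws of $\xi^*$ and $\xi$ are within total variation distance $C|w|$. It follows that
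$$\mathrm{TV}(\bar P_w,\bar P_0)\le C|w|+\sup_\xi\sqrt{nH^2(P_{w,\xi^*},P_{0,\xi})}.\tag{2}$$

*Spheres of radius $r\le6$.* Put $D(u)=e(u;w,\xi^*,\tau)-e(u;0,\xi,\tau)$. Then
$$|D(u)|\le C|w|e^{-c|u|},\qquad\int u^{2k}D(u)\,du=0\quad(0\le k<J).\tag{3}$$
On these spheres $\mu_0(y)=\nu(y')$, which is invariant under reflection in the hyperplane $y_1=x_1$. So only the even part $\frac12+\tau e$ of $\Phi$ contributes, and
$$M_r\big(\mu_0(\eta_{w,\xi^*}-\eta_{0,\xi})\big)=\tau\int_{\mathbb R}D(rv/\tau)\,\omega_r(v)\,dv,$$
where $\omega_r(v)=0$ for $|v|\ge1$ and otherwise
$$\omega_r(v)=(1-v^2)^{(d-3)/2}\int_{\mathbb S^{d-2}}\nu\big(x'+r\sqrt{1-v^2}\,\vartheta\big)\,d\vartheta .$$
The function $\omega_r$ is even, bounded, and smooth on $[-1/2,1/2]$, uniformly in $x$ and $r\le6$. It therefore differs from its even Taylor polynomial of degree $2J-2$ by at most $Cv^{2J}$ on all of $\mathbb R$. For $r\ge\tau$, subtract this polynomial using (3). For $r<\tau$, use boundedness. This gives
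$$\big|M_r\big(\mu_0(\eta_{w,\xi^*}-\eta_{0,\xi})\big)\big|\lesssim\tau|w|\,(1+r/\tau)^{-2J-1}.$$

On the two caps $|\theta'|\le1/6$, the density $\mu_0(x+r\theta)$ is a positive constant. Moreover, $\eta_{0,\xi}\ge1/2$ on one cap and $\eta_{0,\xi}\le1/2$ on the other. So $P_{0,\xi}$ has density $\gtrsim r^{d-1}$ for both labels. Since $4J+2>d$, the radii $r\le6$ contribute to $H^2$ at most
$$C\tau^2w^2\int_0^\infty(1+r/\tau)^{-4J-2}r^{d-1}\,dr\lesssim w^2\tau^{d+2}\lesssim t^2\tau^{d-2}\le\kappa^2/n .$$

*Spheres of radius $r>6$.* A point $y$ in the support of $\mu_0$ has $|y'-x'|\le4$. So $|y-x|>6$ forces $|y_1-x_1|>4$, and there the two label probabilities differ by $O(e^{-c/\tau})$. Since $(\sqrt p-\sqrt{p'})^2\le|p-p'|$, these radii contribute $O(e^{-c/\tau})$.

Thus (2) is at most $C\kappa+C(n_3e^{-c/\tau})^{1/2}$, which is below $1/4$ for small $\kappa$ and $\tau$. This proves the lower bound. Step 2 is needed only for $n_1<n<n_3$, which gives the assertions about $S=\sigma$.

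**Step 3: Upper bound for $n\le n_2$.** In both upper bounds we may assume that $n$ is large, because $\psi(t_{\rm rad})\ge1/(2n)$.

Here $t:=t_{\rm rad}=\max\{h^\beta,\tau^2\}$ and $nh^d=h^{2-2\beta}$. Since $\tau\le n^{-1/(d+2)}$ and $\beta>2$, we have $\tau/h\to0$ uniformly as $n\to\infty$.

Fix $x\in B_1$. Condition on the distances, and assume that the conclusions of Proposition 2 hold for $m=0$ and $m=q$. This fails with probability $O(e^{-c/h})$. Write $\hat\lambda_m$ for the two estimators, and $\bar\lambda_m=\sum\rho_i\tilde\lambda(r_i)$ for their conditional means. Hoeffding's inequality gives
$$\mathbb P\big(|\hat\lambda_m-\bar\lambda_m|\ge s\mid r_1,\dots,r_n\big)\le2\exp(-cs^2h^{2-2\beta}).\tag{4}$$
After discarding a further probability $O(e^{-c/h})$, we have $|\hat\lambda_0-\bar\lambda_0|\le\sqrt h/2$.

Suppose first that $|f(x)|>1/L$. Then $\lambda$ has constant sign and $|\lambda|\gtrsim1$ on $B_h(x)$. The plain average is then used, and its sign is correct.

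Otherwise Proposition 3 applies, with $T=f(x)/|\nabla f(x)|$. If $|\hat\lambda_0|>\sqrt h$, then $\bar\lambda_0$ has the same sign as $\hat\lambda_0$, and $|\bar\lambda_0|\ge\sqrt h/2$. By (5) and (7), this is the sign of $T$, so the prediction is correct.

If $|\hat\lambda_0|\le\sqrt h$, then (5) and (7) force $|T|\le Ch^{3/2}$. For such $T$, apply (6), (8) and Proposition 2. The polynomial in (6) is annihilated, which leaves
$$\bar\lambda_q=F'(0)\,T\sum_i\frac{\rho_i}{r_i}+O\Big(\frac{|T|}h\Big(\sqrt h+\frac\tau h\Big)+\frac{\tau^2+h^\beta}h\Big).$$
Since $\sum\rho_i/r_i\ge1/h$, we get $\operatorname{sgn}(T)\bar\lambda_q\ge c|T|/h$ whenever $|T|\ge Ct$. By (4), $\hat\lambda_q$ then has the wrong sign with probability at most $2\exp(-cT^2h^{-2\beta})$.

Combining the cases,
$$\mathbb P\big(\hat g^{\rm LRR}(x)\ne g(x)\big)\le Ce^{-cf(x)^2/t^2}+Ce^{-c/h}.$$
By Proposition 1, the excess risk is at most
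$$C\sum_{j\ge0}e^{-cj^2}\psi((j+1)t)+Ce^{-c/h}\lesssim\psi(t).$$

**Step 4: Upper bound for $n>n_2$.** The choice of $h$ gives
$$h\gtrsim n^{-1/(d+2)},\qquad h^\beta/\tau\lesssim(nh^d)^{-1/2}\asymp t_{\rm rad}/\tau .$$
In particular, $nh^d\gtrsim n^{2/(d+2)}$. Apply Proposition 4 with $k=\lceil\log_2n\rceil$, together with Proposition 2 and Hoeffding's inequality. With probability $1-O(n^{-2})$,
$$|\hat\lambda_{[0,h],m}(x)-\lambda(x)|\lesssim m^d\Big(\frac{h^\beta}\tau+\frac1n+\sqrt{\frac{\log n}{nh^d}}\Big)\lesssim(\log n)^{d+1}\,\frac{t_{\rm rad}}\tau .$$
The right side tends to zero uniformly. On this event, Proposition 1 shows that an error requires $|f(x)|\lesssim(\log n)^{d+1}t_{\rm rad}$. The same proposition bounds the excess risk by $C(\log n)^{2d+2}\psi(t_{\rm rad})$. ∎

### A.2 Proof of Theorem 2

**Step 1: Lower bound.** Use the family in Step 1 of Appendix A.1, now with the full data. For Bernoulli laws with logits $u$ and $v$,
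$$H^2\le\min\{2,|u-v|\}\,|\sigma(u)-\sigma(v)|,$$
by comparison with the $L^1$ distance and the symmetrized Kullback–Leibler divergence. So (1) gives
$$H^2\lesssim\min\{th^{d-1},\ t^2h^{d-1}/\tau,\ t^2h^d/\tau^2\}.$$
With $h=t_{\rm all}^{1/\beta}$ we obtain $nH^2\lesssim\kappa$, and (T) applies.

**Step 2: A finite net.** For $n\ge n_3$, the upper bound follows from Theorem 1. So let $n\le n_3$, and put $t=t_{\rm all}$, $h=t^{1/\beta}$ and $\ell=\log n$. Then $h\ge\tau$, $t\ge1/n$ and $n\psi(t)\asymp h^{1-d}$.

Consider the closed grid cubes of side $h$ that meet $B_2$. Call a cube *active* if it meets $\{|f|\le Lh\ell\}$. By Proposition 1, there are $O(h^{1-d}\ell)$ active cubes. Encode $(f,S)$ by the following data, rounding real numbers to precision $1/n$:

- the active cubes, and the derivatives of $f$ of order at most $q$ at their centers;
- the sign of $f(0)$, and the sign of $f$ on each inactive cube that touches an active one;
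- the numbers $S^{(j)}(u)/(j!L^j)$ for $j\le\lceil\log_2n\rceil$, with $u$ in a grid of spacing $1/L$ covering $[-L\ell,L\ell]$.

The logarithm of the number of codes is $O(h^{1-d}\ell^3)$.

A code determines $S$ within $O(1/n)$, by (C-3). It determines the sign of $f$ on every inactive cube, because touching inactive cubes have the same sign. Since $h\ge\tau$, it thus determines $\lambda$ on these cubes within $O(1/n)$.

On active cubes, a code determines $f$ within $O(t)$. By (C-3), it therefore determines $\lambda$ there within
$$\frac Cn+\frac{Ct}{\tau+t}\,e^{-c|f|/(\tau+t)} .$$
By Proposition 1, two functions $\lambda$ with the same code have squared $L^2(B_2)$ distance $O(\psi(t))$.

Choose one member of the model for each code that occurs. Let $\hat\lambda$ minimize the empirical squared error on $B_2$ over this finite set $\mathcal G$. For bounded responses and functions, this selection has expected squared $L^2(\mu)$ error at most twice the smallest such error in $\mathcal G$, plus $C(1+\log|\mathcal G|)/n$ (Györfi et al., 2002, Theorem 7.1). Hence
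$$\mathbb E\int_{B_2}(\hat\lambda-\lambda)^2\lesssim\ell^3\psi(t).$$

**Step 3: From squared error to excess risk.** Classify by the sign of $\hat\lambda$. An error implies $|\lambda|\le|\hat\lambda-\lambda|$. Where $|f|\ge\tau$ we have $|\lambda|\gtrsim1$, so the loss there is at most $C(\hat\lambda-\lambda)^2$.

Cover $\{|f|<\tau\}\cap B_1$ by $O(\tau^{1-d})$ grid cubes $Q$ of diameter $c_0\tau$. Put $\delta_Q=\sup_Q|\hat\lambda-\lambda|$. An error in $Q\cap\{|f|<\tau\}$ requires $|f|\lesssim\tau\delta_Q$. By Proposition 1, such errors contribute $O(\tau^d\delta_Q^2)$.

By Proposition 4, $\hat\lambda-\lambda$ is within $O(\tau^{\beta-1}+1/n)$ on $Q$ of a polynomial of degree $O(\ell)$. Fact (M) below gives
$$\tau^d\delta_Q^2\lesssim\ell^{2d}\Big\{\int_Q(\hat\lambda-\lambda)^2+\tau^d(\tau^{2\beta-2}+n^{-2})\Big\}.$$
Sum over $Q$, and use $\tau^{2\beta-1}\asymp\psi(\tau^\beta)\le\psi(t)$. The excess risk is $O(\ell^{2d+3}\psi(t))$. ∎

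### A.3 Supporting Propositions

Conditions (C-1)–(C-3) are assumed throughout. Markov's inequality bounds the partial derivatives of a polynomial $p$ of degree at most $m$, on a cube of side $s$, by $2m^2\sup|p|/s$. It has the following consequence for $m\ge1$.

**(M)** $|p|\ge\frac12\sup|p|$ on some subcube of side $cs/m^2$.

**Proposition 1.** We have $\operatorname{sgn}\lambda=\operatorname{sgn}f$ and $|\lambda|\asymp|f|/(\tau+|f|)$. For every cube $Q$ of side $s\le10$ and every $t>0$,
$$\operatorname{vol}\{y\in Q:|f(y)|\le t\}\lesssim s^{d-1}t .$$
Consequently, $\int_{B_1}|\lambda|\,\mathbb 1(|f|\le t)\,\mu\lesssim\psi(t)$.

*Proof.* The first claim follows from the symmetry and monotonicity of $S$, the bound $S'(0)\ge1/L$, and the bounds on $S'$ and $S''$. On a sufficiently small cube, (C-2) implies that either $|f|\ge c$ throughout, or one partial derivative has constant sign and absolute value at least $c$. The volume bound is immediate in the first case and follows from Fubini's theorem in the second. Larger cubes are subdivided. ∎

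**Proposition 2.** Let $x\in B_1$ and $h\le1$. Suppose that either $I=[h/2,h]$, $m\le q$ and $\Lambda=1$, or $I=[0,h]$, $m\ge1$ and $\Lambda=m^{2d}$. There is an event determined by the distances, of probability at least $1-(m+2)e^{-cnh^d/\Lambda}$, on which $\hat\lambda_{I,m}(x)=\sum_{r_i\in I}\rho_iV_i$. The weights depend only on the distances and satisfy $\sum\rho_ip(r_i)=p(0)$ whenever $\deg p\le m$. Moreover,
$$\sum\rho_i^2\lesssim\frac\Lambda{nh^d},\qquad\sum|\rho_i|\lesssim\sqrt\Lambda,\qquad\sum\frac{\rho_i}{r_i}\ge\frac1h .$$

*Proof.* The density of $r_i$ on $[0,1]$ is $\asymp r^{d-1}$. For $\deg p\le m$, it follows that
$$\sup_{[0,h]}p^2\lesssim\Lambda h^{-d}\,\mathbb E[p(r_i)^2\mathbb 1_I(r_i)].$$
This uses equivalence of norms in the first case and (M) in the second.

We use the matrix Chernoff bound (Tropp, 2012). For $n$ i.i.d. positive semidefinite matrices of size $m+1$, with mean the identity and norm at most $K$, it states that the sum has an eigenvalue below $n/2$ with probability at most $(m+1)e^{-n/(8K)}$. Apply this to the Gram matrix in an orthonormal polynomial basis, with $K=C\Lambda h^{-d}$. Also apply the scalar Chernoff bound to $N=\#\{i:r_i\in I\}$. With the stated probability, $N\lesssim nh^d$ and
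$$\sup_{[0,h]}p^2\lesssim\frac\Lambda{nh^d}\sum_{r_i\in I}p(r_i)^2\qquad(\deg p\le m).$$

The fit is then unique. Its weights are $\rho_i=k(r_i)$, where $k$ is the polynomial of degree at most $m$ with $\sum k(r_i)p(r_i)=p(0)$ for all such $p$. Taking $p=k$ gives $\sum\rho_i^2=k(0)>0$. The last display now gives the first bound, and the Cauchy–Schwarz inequality gives the second.

For the third bound, note that $k$ is orthogonal to all polynomials of degree below $m$ under the positive measure $\sum r_i\delta_{r_i}$. So it is the orthogonal polynomial of degree $m$, and its zeros are real and positive. Hence $b=-k'(0)/k(0)\ge0$.

The polynomial $1-(1+br)k(r)/k(0)$ vanishes to second order at $0$. It therefore equals $rp(r)$, with $\deg p\le m$ and $p(0)=0$. Dividing by $r$ and summing against the weights gives
$$\sum\frac{\rho_i}{r_i}=\frac1{k(0)}\sum\rho_i^2\Big(\frac1{r_i}+b\Big)\ge\frac1h.\qquad∎$$

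The next proposition describes $\tilde\lambda$ at radii much larger than $\tau$. Its polynomial term is related to the classical curvature expansion of the part of a small sphere cut off by a hypersurface (Hulin and Troyanov, 2003).

**Proposition 3.** Let $x\in B_1$ with $|f(x)|\le1/L$, and put $\gamma=|\nabla f(x)|$ and $T=f(x)/\gamma$. Let $Z$ have distribution function $S$, and let $\theta$ be uniform on $\mathbb S^{d-1}$. Define
$$U=T+\tau Z/\gamma,\qquad F(v)=\mathbb E\operatorname{sgn}(\theta_1+v),\qquad\Psi(r)=\mathbb EF(U/r).$$
There are a constant $r_0>0$ and a polynomial $p$, with $\deg p\le q$ and $p(0)=0$, such that for $0<r\le r_0$,
$$|\tilde\lambda(r)-\Psi(r)|\lesssim r,\tag{5}$$
$$|\tilde\lambda(r)-\Psi(r)-p(r)|\lesssim|T|+\frac{T^2+\tau^2}r+r^{\beta-1}.\tag{6}$$
If $\tau/r$ is below a sufficiently small constant, then also
$$\operatorname{sgn}\Psi(r)=\operatorname{sgn}T,\qquad|\Psi(r)|\asymp\min\{1,|T|/r\},\tag{7}$$
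$$|\Psi(r)-F'(0)T/r|\lesssim|T|(|T|+\tau)/r^2.\tag{8}$$

*Proof.* By (C-2), $\gamma\asymp1$. Rotate coordinates so that $\nabla f(x)$ points along the first axis. Put
$$a(r,\theta)=\frac{f(x+r\theta)-f(x)}{\gamma r},\qquad G(v,r)=\frac1{M_r\mu}\int\operatorname{sgn}\big(a(r,\theta)+v\big)\,\mu(x+r\theta)\,d\theta .$$
Since $\lambda=\mathbb E\operatorname{sgn}(f+\tau Z)$, we have $\tilde\lambda(r)=\mathbb EG(U/r,r)$. Also $a=\theta_1+O(r)$, $\mu(x+r\theta)=\mu(x)+O(r)$, and $\theta_1$ has bounded density. Hence $|G(v,r)-F(v)|\lesssim r$ for all real $v$, which proves (5).

Define $a_0$ and $G_0$ by replacing $f$ and $\mu$ with their Taylor polynomials of degree $q$ at $x$. Then $|a-a_0|\lesssim r^{\beta-1}$, and $a_0-\theta_1$ is $r$ times a polynomial in $(r,\theta)$ with bounded coefficients.

Write $\theta=(u,\sqrt{1-u^2}\,\vartheta)$ and let $|v|\le1/2$. For small $r_0$, both $a+v$ and $a_0+v$ have the sign of $u$ when $|u|\ge3/4$. When $|u|\le3/4$, we have $\partial_ua_0\ge1/2$. It follows that $|G-G_0|\lesssim r^{\beta-1}$.

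It also follows that $a_0+v$ has a unique zero $u(v,r,\vartheta)$. By the implicit function theorem, this zero is smooth, with uniformly bounded derivatives of each fixed order. Integrating on its two sides shows that the same holds for $G_0$ on $[-1/2,1/2]\times[-r_0,r_0]$.

Since $G_0(v,0)=F(v)$, we can write $G_0=F(v)+rW(v,r)$ with $W$ uniformly smooth. Let $p$ be the Taylor polynomial of degree $q$ of $rW(0,r)$. Then, for $|v|\le1/2$,
$$|G(v,r)-F(v)-p(r)-rv\,\partial_vW(0,r)|\lesssim rv^2+r^{\beta-1}.$$
This also holds for $|v|>1/2$, because the left side is $O(r+r|v|)$. Substitute $v=U/r$ and take expectations. Since $\mathbb EU=T$ and $\mathbb EU^2\le T^2+C\tau^2$, we obtain (6).

Finally, $F$ is odd and $Z$ is symmetric, so
$$\Psi(r)=\int_0^{T/r}\mathbb EF'\big(s+\tau Z/(\gamma r)\big)\,ds .$$
Here $F'(v)=F'(0)(1-v^2)^{(d-3)/2}\mathbb 1(|v|<1)$ with $F'(0)>0$. Thus $F'\ge0$ and $|F'(v)-F'(0)|\lesssim|v|$. Together with $|\Psi|\le1$, these facts give (7) and (8). ∎

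**Proposition 4.** There is a constant $c_0\in(0,1]$ with the following property. Let $x\in B_1$, $h\le c_0\tau$ and $k\ge1$. Then $\lambda$ on $B_h(x)$, and $\tilde\lambda$ on $[0,h]$, are each uniformly within $C(h^\beta/\tau+2^{-k})$ of a polynomial of degree at most $q(2k+1)$.

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $q$ at $x$. Replacing $f$ by $P$ changes $\lambda$ by $O(h^\beta/\tau)$ on $B_h(x)$. For small $c_0$, we have $|P-f(x)|/\tau\le1/(2L)$ there. By (C-3), replacing $S$ by its Taylor polynomial of degree $k$ at $f(x)/\tau$ then costs $O(2^{-k})$. This approximates $\lambda$ with degree at most $qk$.

Next replace $\mu$ by its Taylor polynomial $P_\mu$ of degree $q$, at cost $O(h^\beta)$. The numerator of $\tilde\lambda$ becomes a polynomial in $r$ of degree at most $q(k+1)$. The denominator $M_rP_\mu$ is a polynomial of degree at most $q$. For small $c_0$, it differs from $M_0\mu\asymp1$ by at most $M_0\mu/2$. A truncated geometric series therefore approximates its reciprocal within $O(2^{-k})$, with degree at most $qk$. ∎
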